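# Exact Time-Scale Separation for Lipschitz Dynamics: a Converse LaSalle Theorem and a Step-Size Law

Claude

*Autonomous unpublished manuscript*

***Abstract*— Incremental algorithms often replace the exact update of a reference scheme with the output of a fast tracker. We determine the globally Lipschitz reference fields for which this replacement is always safe. Bounded trajectories approach the equilibria, for every Lipschitz, uniformly exponentially stable tracker and all small step sizes, if and only if the field is, outside its equilibria, a gradient in a metric with bounded condition number. The equivalence holds in discrete and continuous time. For Block-wise Incremental Gradient with Averaging (BIG-A), applied to a general field, the worst-case step-size limit has order $1/(\Lambda T\sqrt\kappa)$ in every dimension. Here $\kappa$ is the best condition number, $T\ge2$ bounds the refresh period, and $\Lambda$ bounds the sum of the Lipschitz constants of the components and is at least 500 times that of the field. We also prove that BIG-A needs an essentially cyclic schedule to solve every smooth coercive problem with a small constant step size. Finally, we exhibit a convergent Krasnosel'skii–Mann iteration with a BIG-A version that fails for every small step size.**

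## I. Introduction

Many algorithms for large-scale optimization and learning take the form

$$x^{t+1}=x^t+\gamma\Phi(x^t,z^t),\qquad z^{t+1}=g(z^t,x^t,t),\tag{1}$$

where $x^t\in\mathbb R^n$ is the solution estimate, $\gamma>0$ is the step size, and $z^t\in\mathbb R^m$ tracks a quantity $h(x^t)$ that is too expensive to evaluate at every iteration. The designer has in mind the *reduced field* $\phi(x):=\Phi(x,h(x))$ and expects (1) to inherit its convergence for small $\gamma$.

Carnevale, Notarnicola, and Notarstefano [1] justify this expectation for their algorithm BIG-A. Their general result [1, Thm. A.3] assumes a Lyapunov certificate of exponential stability for the tracker, together with a continuous, radially unbounded $U$ such that

$$U(x+\gamma\phi(x))-U(x)\le-\gamma c_1\|\phi(x)\|^2,\tag{2a}$$

$$U(x+u)-U(x+v)\le c_2\|\phi(x)\|\|u-v\|+c_3(\|u\|^2+\|v\|^2)\tag{2b}$$

for all $x,u,v$, all small $\gamma$, and some $c_1,c_2,c_3>0$. This paper asks which reduced fields can be treated by time-scale separation at all, and at what price in step size.

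Earlier work falls into three groups: (i) aggregated methods, (ii) singular perturbations, and (iii) gradient structures.

Constant-step aggregated gradient methods are analyzed in [2], [3], where the cost function supplies the descent argument.

For nonlinear singular perturbations, the classical tool is the quadratic-type Lyapunov function of Saberi and Khalil [4]. Extensions cover nested time scales [5] and LaSalle-type conclusions [6], [1]. All these conditions are sufficient. Asymptotic stability of the two subsystems alone gives practical stability [7]. Necessary conditions are available for linear switched systems [8]. We are not aware of a characterization of the nonlinear reduced fields whose exact convergence survives every fast dynamics.

Angle conditions between a field and a gradient appear in [9], [10], and [11] converts strict Lyapunov functions into metrics. The duality between closed curves of a cone field and monotone functions goes back to Hawking [12], with smooth versions in [13], [14]. Theorem A.2 below is an instance of that known duality, proved here for completeness.

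Our main result, Theorem 2.3, is a necessary and sufficient condition. For globally Lipschitz data, bounded trajectories of (1) approach the equilibria, for every uniformly exponentially stable tracker and all small $\gamma$, exactly when $\phi$ satisfies a uniform angle condition outside its equilibria. This condition is strictly weaker than (2), and it depends only on the direction of $\phi$. The key step shows that very simple trackers turn approximate closed orbits of $\phi$ into nonconvergent trajectories. The same angle determines the worst-case step-size limit of BIG-A up to universal constants, once the components may have Lipschitz constants a fixed factor larger than that of $\phi$ (Theorem 2.4).

We add two complements. The authors of [1] regard essentially cyclic selection as the weakest reasonable requirement on the schedule, and Theorem 2.5 proves it necessary. Theorem 2.6 carries the characterization over to continuous time.

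Section II states the results, Section III proves the discrete-time ones, and Section IV gives examples. The Appendix contains the geometric tools and the continuous-time proof.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_1$ is the $\ell_1$ norm, and $|\cdot|$ is a fixed norm on $\mathbb R^m$ (or the modulus of a scalar). The all-one vector is $1_n$, and $\operatorname{sign}$ acts entrywise.

## II. Two-Time-Scale Algorithms: Description and Convergence Properties

*Assumption 2.1:* The field $\phi:\mathbb R^n\to\mathbb R^n$ is $L$-Lipschitz for some $L>0$ and is not identically zero. ■

We write $\nu(x):=\|\phi(x)\|$, $X:=\{x\mid\phi(x)=0\}$, and $\Omega:=\mathbb R^n\setminus X$. Let $E_k(z,x,t)$ be the error $z^{t+k}-h(x)$ after $k$ steps of the fast dynamics from $z^t=z$ with $x$ frozen. We call (1) an *implementation* of $\phi$ if the following holds.

*Assumption 2.2:* The maps $\Phi$, $h$, and $g$ are Lipschitz, the last one uniformly in $t$, with $\Phi(x,h(x))=\phi(x)$ and $g(h(x),x,t)=h(x)$. There is an integer $T\ge1$ such that $|E_T(z,x,t)|\le\frac12|z-h(x)|$ for all $z,x,t$. ■

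The last requirement is uniform exponential stability of the boundary-layer system, and it follows from the hypotheses of [1, Thm. A.3]. Let $L_\Phi>0$ be a Lipschitz constant of $\Phi$ in $z$, and $L_E$ a common Lipschitz constant of $E_0,\dots,E_{T-1}$ in $x$. The *lag* of the implementation is

$$\ell:=2T(L+2L_\Phi L_E).$$

We say that (1) has the *LaSalle property* if every bounded trajectory satisfies $\operatorname{dist}(x^t,X)\to0$ and $z^t-h(x^t)\to0$.

To describe BIG-A, take a *splitting* $\phi=\sum_{s=1}^S\phi_s$ whose Lipschitz constants sum to at most $\Lambda\ge L$. Partition $x$ into blocks indexed by $b$, and fix a binary *schedule* $c^t_{b,s}$. The algorithm is

$$x^{t+1}=x^t+\gamma\sum_{s=1}^Sd_s^t,\qquad d^{t+1}_{b,s}=\begin{cases}[\phi_s(x^t)]_b&\text{if }c^t_{b,s}=1,\\ d^t_{b,s}&\text{otherwise.}\end{cases}\tag{3}$$

For $\phi_s=-\nabla f_s$ this is [1, eq. (9)], up to the sign of $d$. The schedule is *$T$-cyclic* if each pair $(b,s)$ is selected at least once in any $T$ consecutive iterations. It is *essentially cyclic* if this holds for some $T$.

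Under a $T$-cyclic schedule, (3) is an implementation with $h=(\phi_s)_s$ and $|d|=\sum_s\|d_s\|$. Indeed, $E_k$ is a coordinate projection of $d-h(x)$, and $E_T=0$. Thus we may take $L_\Phi=1$ and $L_E=\Lambda$, which gives

$$\ell\le6\Lambda T.\tag{4}$$

The *margin* $\alpha$ of $\phi$ is the supremum of the numbers $a\in[0,1)$ for which some $U\in C^1(\Omega)$ satisfies

$$\langle\nabla U(x),\phi(x)\rangle<-a\|\nabla U(x)\|\,\|\phi(x)\|\qquad\text{for all }x\in\Omega.\tag{5}$$

We set $\alpha=0$ if there is no such $a$, and call $\phi$ *quasi-gradient* if $\alpha>0$. Nothing is required of $U$ on $X$.

Equivalently, $\phi$ is quasi-gradient if $\phi=-M\nabla U$ on $\Omega$, where $U\in C^1(\Omega)$ and the matrices $M(x)$ are symmetric positive definite with uniformly bounded condition number. If $\kappa$ is the infimum of the possible bounds, then

$$\alpha=\frac{2\sqrt\kappa}{1+\kappa}.\tag{6}$$

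The inequality "$\ge$" is the Kantorovich inequality. For "$\le$", let $u=-\nabla U/\|\nabla U\|$, $v=\phi/\nu$, and $c=\langle u,v\rangle$. The matrix $I+vv^\top-uu^\top$ maps $u$ to $cv$ and has extreme eigenvalues $1\pm\sqrt{1-c^2}$, so a positive multiple of it serves as $M$.

*Theorem 2.3:* Under Assumption 2.1, the following are equivalent.

- (i) The field $\phi$ is quasi-gradient.
- (ii) Each implementation of $\phi$ has the LaSalle property for all sufficiently small $\gamma$.
- (iii) Statement (ii) holds for the implementations whose fast dynamics is the one-step delay $z^{t+1}=x^t$.
- (iv) For at least one $\gamma\in(0,10^{-5}n^{-3/2}/L]$, BIG-A with scalar blocks and the $2n+1$ components
$$\phi(x),\qquad\pm50Lx_j1_n\quad(j=1,\dots,n)\tag{7}$$
has the LaSalle property under every $2$-cyclic schedule.

If (i) holds, every $\gamma<\alpha/(8\ell)$ works in (ii). If (5) holds for a function $U$ with bounded sublevel sets and $\gamma\le a/(8\ell)$, then all trajectories are bounded. ■

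Next, let $\gamma^\star(\phi,\Lambda,T)$ be the supremum of all $\bar\gamma\ge0$ such that BIG-A has the LaSalle property for every $\gamma\in(0,\bar\gamma)$, every splitting with bound $\Lambda$, every block partition, and every $T$-cyclic schedule.

*Theorem 2.4:* Let Assumption 2.1 hold, $T\ge2$, and $\Lambda\ge500L$. Then, for a universal constant $C$,

$$\frac{\alpha}{48\Lambda T}\le\gamma^\star(\phi,\Lambda,T)\le\frac{C\alpha}{\Lambda T}.$$

The upper bound needs only one block, two components, and a periodic schedule. ■

By (6), the limit has order $1/(\Lambda T\sqrt\kappa)$ for each quasi-gradient field.

*Theorem 2.5:* Fix $S$, a block partition, and a schedule. Consider all costs $f=\sum_sf_s$ with $f$ radially unbounded and each $\nabla f_s$ Lipschitz. The schedule is essentially cyclic if and only if, for each such cost and all sufficiently small $\gamma$, every trajectory of BIG-A approaches the stationary set of $f$. ■

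*Theorem 2.6:* Let Assumption 2.1 hold. Consider the systems

$$\dot x=\Phi(x,z),\qquad\gamma\dot z=g(z,x),$$

where $\Phi,g,h$ are Lipschitz, $\Phi(x,h(x))=\phi(x)$, and $h(x)$ is a globally exponentially stable equilibrium of $\dot z=g(z,x)$, uniformly in $x$. Each of these systems has the LaSalle property for all sufficiently small $\gamma$ if and only if $\phi$ is quasi-gradient. ■

## III. Proof of Theorems 2.3–2.5

An *$\varepsilon$-curve* is a locally Lipschitz map $y$ from an interval into $\Omega$ such that

$$\|\dot y-\phi(y)\|\le\varepsilon\,\nu(y)\quad\text{almost everywhere.}$$

A periodic $\varepsilon$-curve is an *$\varepsilon$-loop*. Theorem A.2 shows that an $\varepsilon$-loop exists whenever $\alpha<\varepsilon<1$.

Section III-A proves sufficiency by showing that trajectories which do not already converge eventually follow $O(\gamma)$-curves. Sections III-B to III-D turn loops into nonconvergent trajectories, and Section III-E treats the schedule.

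Dividing the fields by $L$ and multiplying $\gamma$ by $L$ changes neither $\alpha$ nor the sequences $x^t$. We therefore take $L=1$ in Sections III-B to III-D and in the Appendix.

We also use the following *interpolation*. Given disjoint open balls of radii $r_i$ and vectors with $\|v_i\|\le Kr_i$, a sum of smooth radial bumps equals $v_i$ at the $i$-th center, vanishes outside the balls, and is $1.1K$-Lipschitz. The bound holds across balls because a segment joining two of them crosses both boundaries.

### A. From the Interconnection to the Reduced Field

Define

$$V(z,x,t):=\max_{0\le k<T}2^{k/T}|E_k(z,x,t)|,\qquad p_t:=L_\Phi V(z^t,x^t,t),\qquad\nu_t:=\nu(x^t).$$

The next lemma is a cone-invariance argument of the kind used for inertial manifolds [15].

*Lemma 3.1:* Let $\eta:=4\gamma\ell\le1/2$. If $p_t>\eta\nu_t$ for all $t$, then $p_t\to0$ and $x^t$ converges to a point of $X$. If $p_{t_0}\le\eta\nu_{t_0}$, then $p_t\le\eta\nu_t$ for all $t\ge t_0$. In that case, either $x^t$ is constant in $X$ for $t\ge t_0$, or the polygon visiting $x^t$ at time $\gamma t$, $t\ge t_0$, is a $2\eta$-curve. ■

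*Proof:* Put $\lambda=1/(2T)$ and $K=2L_\Phi L_E$, so that $\gamma(K+L)=\lambda\eta/4$. With $x$ frozen, one step multiplies $V$ by at most $2^{-1/T}\le1-\lambda$, by Assumption 2.2. Also, $V$ is $2L_E$-Lipschitz in $x$, and $\|\Phi(x^t,z^t)-\phi(x^t)\|\le p_t$. Hence $\|x^{t+1}-x^t\|\le\gamma(\nu_t+p_t)$ and

$$p_{t+1}\le(1-\lambda)p_t+\gamma K(\nu_t+p_t),\qquad\nu_{t+1}\ge\nu_t-\gamma L(\nu_t+p_t).$$

If $p_t>\eta\nu_t$, then $\nu_t+p_t\le2p_t/\eta$, so $p_{t+1}\le(1-\lambda/2)p_t$. If this happens for all $t$, both $p_t$ and $\nu_t$ decay geometrically, which gives the first claim.

If $p_t\le\eta\nu_t$, then

$$p_{t+1}-\eta\nu_{t+1}\le-\lambda\eta\nu_t+2\gamma(K+L)\nu_t\le0.$$

When $\nu_t=0$, the state $x^t$ does not move. Otherwise, each point $y$ of the segment $[x^t,x^{t+1}]$ satisfies $\|\phi(y)-\phi(x^t)\|\le2\gamma L\nu_t\le\eta\nu_t/2$. Thus $\nu(y)\ge\frac34\nu_t>0$ and $\|\Phi(x^t,z^t)-\phi(y)\|\le\frac32\eta\nu_t\le2\eta\nu(y)$. ■

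Now let (5) hold with $a\ge8\gamma\ell$. Only the polygon case of Lemma 3.1 needs attention. Along the polygon $y$,

$$\tfrac{d}{dt}U(y)\le\langle\nabla U,\phi\rangle+a\|\nabla U\|\nu<0.\tag{8}$$

Suppose that $x^t$ has a limit point $\bar x\in\Omega$. Then $U(y)$ decreases to $U(\bar x)$. On a small closed ball around $\bar x$, the speed of $y$ is bounded and the middle term of (8) is bounded away from zero. Each approach to $\bar x$ therefore lowers $U$ by a fixed amount, a contradiction.

Consequently, a bounded trajectory approaches $X$, and $p_t\le\eta\nu_t\to0$. If $U$ has bounded sublevel sets, (8) makes every trajectory bounded. This proves (i)⇒(ii) and the last two claims of Theorem 2.3. With (4), it also proves (i)⇒(iv) and the lower bound of Theorem 2.4. The implication (ii)⇒(iii) is immediate.

### B. A One-Step Delay Detects Loops

We prove (iii)⇒(i). Suppose $\alpha=0$. For each $\theta\in\{10^{-4},10^{-5},\dots\}$, take the periodic sequence $y_k$ of Lemma A.3. Put $w_k=(y_{k+1}-y_k)/\theta$ and $\nu_k=\nu(y_k)$.

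For each $\theta$ and each $k$ in one period, place in $\mathbb R^{2n}$ a ball with center $(y_k,y_k-y_{k-1})$ and radius $\theta\nu_k/8$. Balls with the same $\theta$ are disjoint by (16). By (15), every point $(x,u)$ of such a ball satisfies

$$\tfrac12\theta\nu(x)<\|u\|<2\theta\nu(x).$$

Thus balls with different $\theta$ are also disjoint, and none meets $\{u=0\}$.

By (15) and interpolation, there is a $440$-Lipschitz map $\Psi$ with $\Psi(x,0)=0$ and

$$\Psi(y_k,y_k-y_{k-1})=w_k-\phi(y_k)$$

for all $\theta$ and $k$. The single system

$$x^{t+1}=x^t+\gamma\big(\phi(x^t)+\Psi(x^t,x^t-z^t)\big),\qquad z^{t+1}=x^t$$

is an implementation with $h(x)=x$ and $T=1$. For $\gamma=\theta$ it has the periodic trajectory $(y_t,y_{t-1})$, with $y_t\in\Omega$. Since $\theta$ can be arbitrarily small, (iii) fails.

### C. An Unknown Schedule Detects Loops

We prove (iv)⇒(i). Suppose $\alpha=0$, fix $\gamma\le10^{-5}n^{-3/2}$, and take a $\gamma$-loop $y$. Define

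$$y_t=y(\gamma t),\quad\nu_t=\nu(y_t),\quad e^t=x^t-y_t,\quad\rho_t=\frac{\|e^t\|}{\gamma^2\nu_t},\quad R=100n^{3/2}.$$

Start from $x^0=y_0$ and $d_s^0=\phi_s(x^0)$, and set $x^{-1}=x^0$. Refresh the first component of (7) at every iteration, and all other entries at every odd iteration. Any such schedule is $2$-cyclic, and

$$x^{t+1}=x^t+\gamma\phi(x^{t-1})+\gamma u^t,$$

where $u^t$ is the sum of the stored linear components.

For even $t$ we have $u^t=0$. For odd $t$, the selections at iteration $t-1$ can make the $j$-th pair contribute $0$ or $\pm50(x_j^{t-1}-x_j^{t-2})$, independently in each block. These selections do not affect $x^t$. We may therefore define the schedule recursively so that

$$u^t=-50\|x^{t-1}-x^{t-2}\|_1\operatorname{sign}(e^t)$$

if $t$ is odd and $\rho_t\ge R$, and $u^t=0$ otherwise.

We claim that $\rho_t\le R+5$ for even $t$ and $\rho_t\le R+10$ for odd $t$. Assume this up to time $t$. Then $\|e^k\|\le0.002\gamma\nu_k$ for $0\le k\le t$. By (12) and (13), $\|x^{t-1}-y_t\|\le1.01\gamma\nu_t$ and

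$$\|e^{t+1}-e^t-\gamma u^t\|\le4.6\gamma^2\nu_t.$$

If $u^t=0$, it follows that $\rho_{t+1}\le\exp(2\gamma)(\rho_t+4.6)\le\rho_t+5$.

Suppose instead that $t$ is odd and $\rho_t\ge R$. Then $t\ge3$, and $\|x^{t-1}-x^{t-2}\|$ lies between $0.9\gamma\nu_t$ and $1.1\gamma\nu_t$. So $\mu:=50\gamma\|x^{t-1}-x^{t-2}\|_1$ satisfies $\mu\ge45\gamma^2\nu_t$ and $n\mu\le\|e^t\|$. Therefore

$$\|e^t+\gamma u^t\|^2\le\|e^t\|^2-2\mu\|e^t\|+n\mu^2\le(\|e^t\|-\mu/2)^2,$$

which gives $\rho_{t+1}\le\rho_t-17$. The two cases complete the induction.

The trajectory is bounded and satisfies $\nu(x^t)\ge\frac12\min_r\nu(y(r))>0$. Hence (iv) fails, and Theorem 2.3 is proved.

### D. The Step-Size Limit

Since $\phi$ is $(\Lambda/500)$-Lipschitz, we normalize $\Lambda=500$ and $L=1$. Let $N=\lfloor T/2\rfloor$, and use one block and the components $\phi_{1,2}=\phi/2\pm\psi$. At iteration $kN$, refresh the first component if $k$ is even and the second if $k$ is odd. Refresh nothing at other iterations. This schedule is $T$-cyclic.

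Given any sequence $y_k$ of even period, put $w_k=(y_{k+1}-y_k)/(\gamma N)$. The relations

$$x^{kN+1}=\tfrac12(y_k+y_{k-1}),\qquad x^{t+1}=x^t+\tfrac\gamma2(w_k+w_{k-1})\quad(kN<t\le(k+1)N)$$

are consistent and define a periodic sequence. Its evaluation points are

$$\xi_k:=x^{kN}=\tfrac12(y_k+y_{k-1})-\tfrac\gamma2(w_{k-1}+w_{k-2}).\tag{9}$$

It is a trajectory of (3), with $d_1^0=w_{-2}/2$ and $d_2^0=w_{-1}/2$, provided that

$$\psi(\xi_k)=\tfrac12(-1)^k\big(w_k-\phi(\xi_k)\big).\tag{10}$$

It suffices to achieve (10) with $\xi_k\in\Omega$ and a $229$-Lipschitz $\psi$, since then the splitting has bound $459\le\Lambda$.

*Case $\alpha<10^{-4}$.* Choose $\theta\in(\alpha,10^{-4}]$ and $\gamma=\theta/N$. Take $y_k$ from Lemma A.3 and put $\nu_k=\nu(y_k)$. By (15), $\|w_{k-i}-\phi(y_k)\|\le53\theta\nu_k$ for $i=1,2$. With $c=\theta/2+\gamma\le1.5\theta$, equation (9) gives

$$\|\xi_k-(y_k-c\phi(y_k))\|\le80\theta^2\nu_k.$$

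In particular, $\|\xi_k-y_k\|\le2\theta\nu_k$. Thus $\xi_k\in\Omega$, and the vector in (10) has norm at most $26\theta\nu_k$.

For indices that are distinct modulo the period, let $\bar\nu=\max\{\nu_k,\nu_j\}$. By (16),

$$\|\xi_k-\xi_j\|\ge(1-c)\tfrac\theta3\bar\nu-160\theta^2\bar\nu\ge\tfrac\theta4\bar\nu.$$

The balls of radii $\theta\nu_k/8$ around the $\xi_k$ are therefore disjoint, and interpolation with $K=208$ yields $\psi$. Letting $\theta\downarrow\alpha$ gives $\gamma^\star\le\alpha/N$.

*Case $\alpha\ge10^{-4}$.* Take $\gamma=1/N$, a point $\bar x\in\Omega$, a unit vector $u$, and $r=\nu(\bar x)/4$. Let $y_k=\bar x+\sigma_ku$ with $\sigma_{k+2}=-\sigma_k$. Then (9) reads

$$\xi_k=\bar x+\big((\tfrac12-\gamma)\sigma_k+\tfrac12\sigma_{k-1}\big)u.$$

The two coefficients for $k=0,1$ are obtained from $(\sigma_0,\sigma_1)$ by a rotation and a dilation of factor at least $1/2$. We can thus prescribe

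$$(\xi_0,\xi_1,\xi_2,\xi_3)=(\bar x+ru,\ \bar x+3ru,\ \bar x-ru,\ \bar x-3ru)$$

with $\|w_k\|\le|\sigma_0|+|\sigma_1|\le9r$. These points lie in $\Omega$ and are at least $2r$ apart, and the vector in (10) has norm at most $8r$. Interpolation yields $\psi$, so $\gamma^\star\le1/N\le10^4\alpha/N$.

Since $1/N\le1500/(\Lambda T)$, Theorem 2.4 follows.

### E. Necessity of Essential Cyclicity

Sufficiency in Theorem 2.5 is [1, Thm. 2.3], and it also follows from Theorem 2.3 with $U=f$.

Suppose that the schedule is not essentially cyclic. Then some pair $(b,s)$ is selected finitely often or has unbounded gaps. Let $x_1$ be a coordinate of block $b$. Take $f_s(x)=F(x_1)+\frac12\sum_{j\ne1}x_j^2$ and let the other components vanish. Here $F$ is smooth and radially unbounded, with bounded second derivative and a compact critical set, and

$$-F'(\pm2+\xi)=\xi\qquad\text{for }|\xi|\le1.$$

All other coordinates and table entries start at zero and stay there, so the dynamics is scalar. Fix any $\gamma\le1/3$.

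If there are finitely many selections, start at $2+\delta$ with entry $\delta>0$. For small $\delta$, the iterate stays in $(2,3)$ until the last selection. It then escapes to infinity at constant speed.

Otherwise, let $t_0<t_1<\cdots$ be the selection times and put $\tau_k=\gamma(t_{k+1}-t_k)$. Choose $a_k\in\{-2,2\}$ with $a_{k+1}\ne a_k$ exactly when $\tau_k\ge16$, which happens infinitely often. We seek a trajectory with zero initial entry, $x^{t_k}=a_k+\xi_k$, and $x^{t_k+1}=a_k+\zeta_k$. When all $|\xi_k|\le1$, the equations are

$$\xi_k=\zeta_k-\gamma\xi_{k-1},\qquad\zeta_k=\frac{\zeta_{k+1}+\gamma\tau_k\xi_{k-1}+a_{k+1}-a_k}{1+\tau_k},\tag{11}$$

with $\xi_{-1}=0$.

The first equation makes $\xi$ a linear function of $\zeta$ with $\|\xi\|_\infty\le\frac32\|\zeta\|_\infty$. The second is then a fixed-point equation in $\ell_\infty$ with Lipschitz constant at most

$$\sup_k\frac{1+\tau_k/2}{1+\tau_k}\le\frac{1+\gamma/2}{1+\gamma}<1.$$

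It preserves the ball $\|\zeta\|_\infty\le1/2$ because $|a_{k+1}-a_k|\le\tau_k/4$. So a solution exists, and it has $\|\xi\|_\infty\le3/4$.

The resulting trajectory crosses from below $-3/2$ to above $3/2$ infinitely often, with steps of length at most $1/4$. It therefore visits $[-3/2,-1]$, where $|F'|\ge1/2$, infinitely often. This proves Theorem 2.5.

## IV. Examples

### A. A Convergent Fixed-Point Iteration That Does Not Survive

Identify $\mathbb R^2$ with $\mathbb C$. Let $\omega(r)=2/(4-\ln r)$ for $0<r\le1$ and $\omega(r)=1/2$ for $r\ge1$. Define

$$\beta(r)=(1-\omega(r)^2)\exp(i\omega(r)),\qquad G(x)=\beta(|x|)x,\qquad G(0)=0.$$

Since $0\le r\omega'\le\omega^2/2$, we have $r|\beta'|\le\omega^2$. Hence $\|DG\|\le|\beta|+r|\beta'|\le1$, and $G$ is nonexpansive.

For $\phi(x)=G(x)-x$, the Krasnosel'skii–Mann iteration $x^{t+1}=x^t+\gamma\phi(x^t)$ satisfies $|x^{t+1}|\le(1-\gamma\omega(|x^t|)^2)|x^t|$. It converges to $0$ from every point and for every $\gamma\in(0,1]$. However, $\phi(x)=i\omega x(1+O(\omega))$, so small circles are $O(\omega)$-loops and $\alpha=0$.

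Here one fixed implementation fails for all small step sizes. Use $\phi_1(x)=\phi(x)-ix$ and $\phi_2(x)=ix$. Refresh $\phi_1$ at every iteration and $\phi_2$ at odd iterations.

*Proposition 4.1:* For all sufficiently small $\gamma$, no trajectory of this BIG-A scheme with $x^0\ne0$ and $d_s^0=\phi_s(x^0)$ converges to $0$. ■

*Proof:* We have $p_0=0$. By Lemma 3.1, $x^t\ne0$ and $v^t:=d_1^t+d_2^t=\phi(x^t)(1+O(\gamma))$, with an absolute implied constant.

Suppose $x^t\to0$, take $t$ even and large, and put $\omega=\omega(|x^t|)$. Then $x^{t-1}=x^t(1+O(\gamma\omega))$, so both $\phi(x^{t-1})$ and $\phi(x^t)$ equal $i\omega x^t(1+O(\omega))$. The schedule gives $v^t=\phi(x^{t-1})$ and $v^{t+1}=\phi(x^t)-i\gamma v^{t-1}$. Hence

$$\operatorname{Re}\frac{x^{t+2}}{x^t}=1+\gamma\omega\big(\gamma+O(\gamma^2)+O(\omega)\big).$$

For small $\gamma$, this exceeds $1$ for all large even $t$, contradicting $x^t\to0$. ■

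### B. Quasi-Gradient Fields Beyond Condition (2)

If $U$ satisfies (2), then it is locally Lipschitz, and $\frac d{dt}U\le-(c_1-c_2\varepsilon)\nu^2$ along $\varepsilon$-curves. Theorem A.2 then gives $\alpha\ge\min\{1,c_1/c_2\}$. Lemma 3.1 and radial unboundedness make all trajectories bounded for small $\gamma$. Thus [1, Thm. A.3] follows from our results.

Condition (2) is not necessary, even when the origin is globally asymptotically stable. On $\mathbb R^2$, let

$$\phi(x)=-\nu(x)\frac{x}{\|x\|},\qquad\nu(x)=\rho^3+\max\{\rho^2-|x_2|,0\},\qquad\rho=\min\{\|x\|,1\},$$

with $\phi(0)=0$. This field is Lipschitz, and $U=\|x\|^2$ gives $\alpha=1$ and global convergence of every implementation for small $\gamma$.

A function satisfying (2) would decrease by at least $c_1\int\nu\,ds$ along flow lines, and vary by at most $c_2\int\nu\,ds$ along any path, where $s$ is arc length. The horizontal axis would give $U(r,0)-U(0)\ge c_1r^3/3$. The two-segment path from $(r,0)$ through $(r,r)$ to $0$ would give $U(r,0)-U(0)=O(r^4)$. These bounds conflict as $r\to0$.

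Finally, $U$ in (5) cannot be required to extend continuously to $X$. On $\mathbb C$, the field $x^2/(1+|x|^2)$ has $\alpha=1$, with $U=\operatorname{Re}(1/x)$. Yet it has nonconstant orbits that tend to $0$ in both time directions.

## V. Conclusions

For globally Lipschitz fields, time-scale separation yields the LaSalle property under every Lipschitz, uniformly exponentially stable tracker exactly when the reduced field is quasi-gradient. The margin of that field also determines the worst-case step-size limit of BIG-A in the range of Theorem 2.4. The necessity results concern the worst case over implementations, splittings, or schedules. Narrower families, such as splittings into monotone components, may admit more fields and are not classified here.

## Appendix

### A. Elementary Properties of $\varepsilon$-Curves

*Lemma A.1:* Let $y$ be an $\varepsilon$-curve with $\varepsilon\le1$. Then

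$$\nu(y(t+s))\le\exp(2|s|)\,\nu(y(t)),\tag{12}$$

$$\|y(t+s)-y(t)-s\phi(y(t))\|\le|s|(\varepsilon+2.5|s|)\,\nu(y(t))\quad\text{for }|s|\le\tfrac1{10}.\tag{13}$$

Moreover, let $I$ be an interval of length $\tau\le1/10$, and let $\chi$ map $I$ affinely onto $[0,1]$. If $\|u\|\le\delta\nu(y(t))$ for some $t\in I$ and $\delta\le1/10$, then $y+\chi u$ is an $(\varepsilon+2\delta/\tau)$-curve on $I$. ■

We call the last operation *bending*.

*Proof:* The bound $\|\dot y\|\le2\nu(y)$ gives (12), and hence $\|y(t+s)-y(t)\|\le2.5|s|\nu(y(t))$ for $|s|\le1/10$. Thus $\|\dot y(t+s)-\phi(y(t))\|\le(\varepsilon+5|s|)\nu(y(t))$, and integration gives (13).

Let $\bar y=y+\chi u$. On $I$ we have $\|u\|\le1.25\delta\nu(y)$ and $\nu(\bar y)\ge\frac78\nu(y)$, so $\|u\|\le1.5\delta\nu(\bar y)$. Therefore

$$\|\dot{\bar y}-\phi(\bar y)\|\le\varepsilon\nu(\bar y)+(2+1/\tau)\|u\|\le(\varepsilon+2\delta/\tau)\nu(\bar y).\qquad■$$

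### B. Duality Between Loops and Potentials

The following is the version of [12]–[14] that we need. The proof uses an available-storage function [16] and the standard smoothing of converse Lyapunov theory [17].

*Theorem A.2:* Let $\varepsilon^\star$ be the infimum of the $\varepsilon<1$ for which an $\varepsilon$-loop exists, with $\varepsilon^\star=1$ if there is none. Then $\alpha=\varepsilon^\star$. ■

*Proof:* By (8), condition (5) excludes $a$-loops, so $\alpha\le\varepsilon^\star$. Conversely, fix $0\le a<a'<\varepsilon^\star$ and $\delta=(\varepsilon^\star-a')/40$.

Cover $\Omega$ by countably many open balls $\mathcal B_i$, $i\ge1$, with centers $x_i\in\Omega$ and radii $\delta\nu(x_i)/3$. Suppose that an $a'$-curve visits $\mathcal B_i$ at two times at least $1/10$ apart. Bending then closes it into an $(a'+20\delta)$-loop, which is impossible. So every $a'$-curve spends time at most $1/10$ in $\mathcal B_i$. The function

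$$W(x)=\sum_i2^{-i}\min\{1,\operatorname{dist}(x,\mathbb R^n\setminus\mathcal B_i)\}$$

is $1$-Lipschitz and positive on $\Omega$, and $\int W(y)\,dt\le1/10$ along every $a'$-curve. Define

$$U_0(x)=\sup\left[\int_0^\infty W(y)\,dt-\frac{\varepsilon-a}{a'-a}\right],$$

where the supremum runs over $\varepsilon\in[a,a']$ and over $\varepsilon$-curves on $[0,\infty)$ with $y(0)=x$.

The flow line through $x$ shows that $U_0\ge0$, so only $\varepsilon\le a+(a'-a)/10$ matters. If $\|x'-x\|\le(a'-a)\nu(x)/40$, bending on $[0,1/10]$ turns any such curve into an admissible curve from $x'$. Hence

$$U_0(x')\ge U_0(x)-\left(\frac1{10}+\frac{20}{(a'-a)\nu(x)}\right)\|x'-x\|,$$

and $U_0$ is locally Lipschitz.

Prefixing an $a$-curve $y$ to an admissible curve gives $U_0(y(0))\ge U_0(y(s))+\int_0^sW(y)\,dt$. Apply this to the solutions of $\dot y=\phi(y)+a\nu(y)u$ for all unit vectors $u$. At points of differentiability we obtain

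$$H(x,\nabla U_0(x))\le-W(x),\qquad H(x,q):=\langle q,\phi(x)\rangle+a\nu(x)\|q\|.$$

The function $H$ is continuous, and it is sublinear in $q$. Take a locally finite smooth partition of unity $\{\chi_i\}_{i\ge1}$ with compact supports in $\Omega$. By Jensen's inequality and uniform continuity, a sufficiently fine mollification $U_i$ of $U_0$ satisfies

$$H(x,\nabla U_i)\le-W/2,\qquad2\nu\,|U_i-U_0|\,\|\nabla\chi_i\|\le2^{-i-2}W$$

on the support of $\chi_i$. The smooth function $U=\sum_i\chi_iU_i$ has gradient $\sum_i\chi_i\nabla U_i+\sum_i(U_i-U_0)\nabla\chi_i$. Therefore $H(x,\nabla U)\le-W/4<0$, which is (5). ■

### C. Loops That Stay Apart From Themselves

Interpolation requires a loop whose strands are separated. We obtain one by selecting an extremal return, an idea from Pugh's closing lemma [18].

*Lemma A.3:* Let $\alpha<\theta\le10^{-4}$. There is a $22\theta$-loop $\bar y$ of period $P\ge1/10$ such that

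$$\|\bar y(t)-\bar y(t')\|\ge\tfrac\theta3\max\{\nu(\bar y(t)),\nu(\bar y(t'))\}\quad\text{if }\operatorname{dist}(t-t',P\mathbb Z)\ge\theta.\tag{14}$$

There is also a sequence $y_k\in\Omega$ of even period $Q$ such that

$$\|(y_{k+1}-y_k)/\theta-\phi(y_k)\|\le50\theta\,\nu(y_k),\tag{15}$$

$$\|y_k-y_j\|\ge\tfrac\theta3\max\{\nu(y_k),\nu(y_j)\}\quad\text{if }k\not\equiv j\pmod Q.\tag{16}$$

■

*Proof:* Take a $\theta$-loop $y$. Let $P$ be the least number in $[1/10,\infty)$ such that $\|y(t+P)-y(t)\|\le\theta\nu(y(t))$ for some $t$. It exists by periodicity and compactness, and we may assume $t=0$.

Put $u=y(P)-y(0)$, so that $\|u/2\|\le0.51\theta\min\{\nu(y(0)),\nu(y(P))\}$. Bend $y$ on $[0,1/20]$ and on $[P-1/20,P]$, moving $y(0)$ by $u/2$ and $y(P)$ by $-u/2$. By Lemma A.1, the result extends to a $22\theta$-loop $\bar y$ of period $P$. By (12), each point moves by at most $0.6\theta\nu(y(t))$.

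Let $t,t'\in[0,P)$ have cyclic distance at least $\theta$. If that distance is at most $1/10$, then (14) follows from (13) applied to $\bar y$ at either endpoint.

Otherwise, at most one of the two points has moved. Let $\bar\nu$ be the larger of $\nu(y(t))$ and $\nu(y(t'))$. Minimality of $P$ and the Lipschitz continuity of $\nu$ give $\|y(t)-y(t')\|\ge\theta\bar\nu/(1+\theta)$. Hence $\|\bar y(t)-\bar y(t')\|\ge0.39\theta\bar\nu$. Bending increases $\nu$ by a factor of at most $1+\theta$, so (14) follows.

Finally, let $Q$ be the largest even integer with $Q\theta\le P$, and set $y_k=\bar y(kP/Q)$. Then $\theta\le P/Q\le\theta+21\theta^2$. Inequality (13) gives (15), and (14) gives (16). ■

### D. Proof of Theorem 2.6

*Sufficiency.* Let $E_s(z,x)$ be the error of $\dot z=g(z,x)$ after time $s$ with $x$ frozen, and let $T$ be a uniform halving time. The function $V=\max_{0\le s\le T}2^{s/T}|E_s|$ is Lipschitz in $(z,x)$ and decays at rate at least $\lambda=1/(2T)$ along the frozen flow. So $p=L_\Phi V$ and $\nu=\nu(x)$ satisfy, almost everywhere and for some $K$ independent of $\gamma$,

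$$\dot p\le-\lambda p/\gamma+K(\nu+p),\qquad\dot\nu\ge-(\nu+p).$$

Take $\gamma$ so small that $\eta:=4\gamma(K+1)/\lambda<\alpha$. Whenever $p>\eta\nu$, the derivatives of both $p$ and $p-\eta\nu$ are at most $-\lambda p/(2\gamma)$. Hence either $p$ and $\nu$ decay exponentially, or $p\le\eta\nu$ from some time on. In the second case, $x$ is eventually constant in $X$ or an $\eta$-curve. The argument following (8) completes the proof.

*Necessity.* Suppose $\alpha=0$. For each sufficiently small $\theta=10^{-j}$, take $\bar y$ from Lemma A.3. Fix a smooth probability density $\varrho$ with support in $[0,2]$ and mean $1$, and define

$$z(t)=\int\bar y(t-\theta s)\varrho(s)\,ds,\qquad x=z+\theta\dot z,\qquad e=\dot x-\phi(x).$$

Below, $\nu=\nu(\bar y(t))$ and all implied constants are absolute. We have $\dot{\bar y}(t-\theta s)=\phi(\bar y(t))+O(\theta\nu)$ for almost every $s\in[0,2]$. Since $\int\varrho'=\int\varrho''=0$, it follows that

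$$\dot z=\phi(\bar y)+O(\theta\nu),\qquad\ddot z=O(\nu),\qquad z^{(3)}=O(\nu/\theta).$$

Together with (13), these estimates give

$$x=\bar y+O(\theta^2\nu),\quad\|x-z\|=\theta\nu(x)(1+O(\theta)),\quad e=O(\theta\nu),\quad\dot e=O(\nu).$$

Prescribe $\Psi(x(t),x(t)-z(t))=e(t)$ for all these $\theta$, and $\Psi(\cdot,0)=0$. We check that these data are $O(1)$-Lipschitz.

- For the same $\theta$ and cyclic time distance $s\le\theta$, the points $x(t)$ are at least $s\nu/2$ apart, and the values differ by $O(s\nu)$.
- For the same $\theta$ and cyclic distance at least $\theta$, (14) shows that the points are at least $\theta\bar\nu/4$ apart, where $\bar\nu$ is the larger value of $\nu$. The values are $O(\theta\bar\nu)$.
- The value at any data point $(x,u)$ is $O(\|u\|)$, which is compatible with $\Psi(\cdot,0)=0$.
- For data points $(x,u)$ and $(x',u')$ with $\theta'\le\theta/10$, we have $\|u'\|\le0.2\theta\nu(x')\le\|u\|/2+\|x-x'\|$. Hence $\|u\|+\|u'\|=O(\|u-u'\|+\|x-x'\|)$.

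Extend $\Psi$ to a Lipschitz map on $\mathbb R^{2n}$ by Kirszbraun's theorem. The system

$$\dot x=\phi(x)+\Psi(x,x-z),\qquad\gamma\dot z=x-z$$

satisfies the hypotheses with $h(x)=x$. For each $\gamma=\theta$ it has a periodic trajectory with $x(t)\in\Omega$. The LaSalle property therefore fails for arbitrarily small $\gamma$. ■

## References

[1] G. Carnevale, I. Notarnicola, and G. Notarstefano, "Nonconvex big-data optimization via system theory: a block-wise incremental gradient method."

[2] D. Blatt, A. O. Hero, and H. Gauchman, "A convergent incremental gradient method with a constant step size," *SIAM Journal on Optimization*, vol. 18, pp. 29–51, 2007.

[3] P. Tseng and S. Yun, "Incrementally updated gradient methods for constrained and regularized optimization," *Journal of Optimization Theory and Applications*, vol. 160, pp. 832–853, 2014.

[4] A. Saberi and H. Khalil, "Quadratic-type Lyapunov functions for singularly perturbed systems," *IEEE Transactions on Automatic Control*, vol. 29, pp. 542–550, 1984.

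[5] I. Subotić, D. Groß, M. Colombino, and F. Dörfler, "A Lyapunov framework for nested dynamical systems on multiple time scales with application to converter-based power systems," arXiv:1911.08945, 2019.

[6] G. Carnevale and G. Notarstefano, "Nonconvex distributed optimization via LaSalle and singular perturbations," *IEEE Control Systems Letters*, vol. 7, pp. 301–306, 2022.

[7] A. R. Teel, L. Moreau, and D. Nešić, "A unified framework for input-to-state stability in systems with two time scales," *IEEE Transactions on Automatic Control*, vol. 48, pp. 1526–1544, 2003.

[8] I. Haidar, Y. Chitour, J. Daafouz, P. Mason, and M. Sigalotti, "Stability criteria for singularly perturbed impulsive linear switched systems," arXiv:2507.02446, 2025.

[9] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM Journal on Optimization*, vol. 16, pp. 531–547, 2005.

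[10] P. Bégout, J. Bolte, and M. A. Jendoubi, "On damped second-order gradient systems," *Journal of Differential Equations*, vol. 259, pp. 3115–3143, 2015.

[11] T. Bárta, R. Chill, and E. Fašangová, "Every ordinary differential equation with a strict Lyapunov function is a gradient system," *Monatshefte für Mathematik*, vol. 166, pp. 57–72, 2012.

[12] S. W. Hawking, "The existence of cosmic time functions," *Proceedings of the Royal Society A*, vol. 308, pp. 433–435, 1969.

[13] A. Fathi and A. Siconolfi, "On smooth time functions," *Mathematical Proceedings of the Cambridge Philosophical Society*, vol. 152, pp. 303–339, 2012.

[14] P. Bernard and S. Suhr, "Lyapounov functions of closed cone fields: from Conley theory to time functions," *Communications in Mathematical Physics*, vol. 359, pp. 467–498, 2018.

[15] C. Foias, G. R. Sell, and R. Temam, "Inertial manifolds for nonlinear evolutionary equations," *Journal of Differential Equations*, vol. 73, pp. 309–353, 1988.

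[16] J. C. Willems, "Dissipative dynamical systems, part I: general theory," *Archive for Rational Mechanics and Analysis*, vol. 45, pp. 321–351, 1972.

[17] Y. Lin, E. D. Sontag, and Y. Wang, "A smooth converse Lyapunov theorem for robust stability," *SIAM Journal on Control and Optimization*, vol. 34, pp. 124–160, 1996.

[18] C. C. Pugh, "The closing lemma," *American Journal of Mathematics*, vol. 89, pp. 956–1009, 1967.
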